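# Locking of correlated activity to an oscillation identifies synapses in partially observed binary networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The zero-lag covariance of two neurons is symmetric, and shared input produces it just as a synapse does. In a stationary state it need not reveal either the presence or the direction of a connection. We prove that an ongoing oscillation changes this in finite networks of asynchronously updated binary neurons with Gaussian or logistic noise. Suppose that all recurrently connected neurons receive the same known sinusoid, of any nonzero amplitude and frequency. Then the exact mean activities and zero-lag covariance of two of them, as functions of phase, determine the two synaptic weights between them, whatever the number and wiring of the unrecorded neurons. The directions are determined whenever the two cells differ in noise level or in resting input relative to threshold, and this condition cannot be dropped. No moment closure, weak coupling or genericity of the weights is needed. The underlying theorem is that two networks which give the same mean signal under one oscillation give the same mean signal under every global input. For bounded networks and a sufficiently strong sinusoid, an explicit formula estimates the weights between cells with different mean inputs from a number of snapshots that does not depend on the size of the network.

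## Author summary

Two neurons may be active together because one drives the other, or because both listen to a third that nobody recorded. Telling these cases apart usually calls for time lags, targeted stimulation, or assumptions about the unrecorded cells. We show that, in a standard binary network model, a rhythm shared by the whole local network supplies the missing information. If the activities and the joint activity of two cells are known exactly along the cycle, no arrangement of unrecorded model neurons can imitate a synapse between them, or conceal one. We also describe two regimes, a strong rhythm and a fast one, in which the data needed for a pair of sufficiently different cells do not grow with the size of the network.

## Introduction

Correlated firing has long been used as evidence of connectivity, and shared input has been recognized as a confound for just as long [1]. In strongly recurrent networks, inferred connections can be systematically wrong even when data are abundant [2]. The difficulty is greatest at zero time lag, where one covariance stands against two directed weights and an unknown number of unrecorded cells.

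Cortical activity, however, is rarely stationary. Denker et al. [3] found that synchronous spiking is locked to the phase of beta oscillations. Kühn and Helias [4] explained how a global sinusoid modulates zero-lag covariances in random binary networks, using a Gaussian closure and linear response theory. Their motivating question was whether the observed locking calls for structure in the network. We address the general form of that question: what does the locking reveal about the connections?

Existing inverse methods use additional data or assumptions. Mean-field inversions for binary networks use time-lagged covariances [5, 6], and recent large-network relations for spiking neurons involve cross-spectra [7]. Directions have been estimated from equal-time data through sparsity in linear models [8], and through three-point correlations in an expansion for the kinetic Ising model [9]. Hidden units have been treated by approximate inference from time series [10]. Closest to our question is the work of Nykamp [11], to whom we owe the idea that modulation by a stimulus can separate a connection from common input. His analysis uses time lags and a weak-coupling expansion. It leaves an ambiguity between a recorded cell and unrecorded cells with similar responses.

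We here prove an exact result for the model of [4] and for its logistic counterpart, the kinetic Ising model. For two neurons that receive the oscillation, the three functions $m_i(t)$, $m_j(t)$ and $c_{ij}(t)$ determine the unordered pair of weights $\{J_{ij},J_{ji}\}$. They determine the order as well, unless the two cells have the same noise level and the same resting input relative to threshold. The comparison is with all finite networks of the model, including those that contain unrecorded copies of the recorded cells.

The proof rests on a property of the oscillation itself. For deterministic networks, the response to all inputs is known to determine generic weights up to symmetries [12, 13]. In control theory, generic inputs distinguish whatever can be distinguished in an analytic system [14], and certain families of pulses identify generic bilinear systems [15]. These results do not cover a single prescribed waveform. We show that for binary networks every sinusoid has this distinguishing power.

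These statements concern exact data. We complement them with sample bounds that are uniform in the network size. They hold for bounded networks under a sinusoid that is strong or fast, and for pairs whose inputs differ sufficiently.

## Results

### Binary network model and its observables

A network consists of finitely many neurons with states $n_l\in\{0,1\}$. Each is updated at the times of an independent Poisson process [16]. The mean interval between updates is the same for all neurons and serves as the unit of time. At an update, a *local* neuron is set to 1 with probability

$$
F_l(n,t)=\Phi\Big(\frac{u_l(n)+h(t)}{\sigma_l}\Big),\qquad u_l(n)=\sum_{k\ne l}J_{lk}n_k-\theta_l, \tag{1}
$$

and to 0 otherwise. An *external* neuron is set to 1 with a constant probability $\bar m_l\in(0,1)$. The weights $J_{lk}$, thresholds $\theta_l$ and noise levels $\sigma_l>0$ are arbitrary.

The function $\Phi$ is either the standard normal distribution function, which gives the model of [4], or $1/(1+e^{-x})$. An *oscillation* is a nonconstant real trigonometric polynomial $h(t)$ with period $2\pi/\omega$. The main example is $h(t)=H\sin\omega t$ with $H>0$.

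An observable is a function $g$ of the state, and $\langle g\rangle_t$ is its expectation at time $t$. We write

$$
m_i(t)=\langle n_i\rangle_t,\qquad c_{ij}(t)=\langle n_in_j\rangle_t-m_i(t)m_j(t).
$$

The transition matrix over one period is positive, so there is a unique cyclostationary state. Theorems 1 and 2 hold in this state, and also for arbitrary initial distributions. When two networks are compared, they share $\Phi$ and $h$, their sizes may differ, and a tilde marks the second.

The *resting law* $\nu_l$ of a local neuron is the distribution of $(u_l,\sigma_l)$ when all local neurons are silent and the external neurons are independently active with probabilities $\bar m_k$. Without external neurons, it is the point mass at $(-\theta_l,\sigma_l)$.

### Two recorded neurons

We first recall what goes wrong for $h=0$. Put $s_l=2n_l-1$. Say that $l$ follows $k$ with fidelity $\lambda\in(0,1)$ if $F_l=(1+\lambda s_k)/2$, which Eq (1) allows. Consider three networks, in each of which the leading neuron has $F=1/2$:

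- $i$ follows $j$ with fidelity $\lambda$;
- $j$ follows $i$ with fidelity $\lambda$;
- $i$ and $j$ are unconnected, and both follow a third neuron with fidelity $\sqrt\lambda$.

In all three, the stationary moment equations give $\langle s_i\rangle=\langle s_j\rangle=0$ and $\langle s_is_j\rangle=\lambda/2$. The joint distributions of the pair are therefore identical. Any oscillation tells these networks apart.

**Theorem 1.** *Let two networks receive the same oscillation, and let each contain local neurons labelled $i\neq j$. Suppose that*

$$
m_i=\tilde m_i,\qquad m_j=\tilde m_j,\qquad c_{ij}=\tilde c_{ij}
$$

*on a time interval of positive length. Then $\nu_i=\tilde\nu_i$, $\nu_j=\tilde\nu_j$ and*

$$
\{J_{ij},J_{ji}\}=\{\tilde J_{ij},\tilde J_{ji}\}.
$$

*If $\nu_i\ne\nu_j$, then $J_{ij}=\tilde J_{ij}$ and $J_{ji}=\tilde J_{ji}$.*

In particular, a connected pair and an unconnected pair never produce the same three functions.

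The condition $\nu_i\neq\nu_j$ cannot be dropped. Connect three identical neurons in a cycle $1\to2\to3\to1$ with equal weights. By uniqueness, the cyclostationary law is invariant under rotation of the labels. Subsets of $\{1,2,3\}$ of equal size are rotations of each other, so the law is invariant under all permutations. The reversed cycle therefore has the same law at every phase.

The covariance cannot be dropped either. If $j$ receives no synapses, the mean activities do not distinguish input from $j$ from input from an unrecorded copy of $j$.

### One recorded signal

Theorem 1 follows from a more general property.

**Theorem 2.** *Let two networks receive the same oscillation, and suppose that two observables satisfy $\langle g\rangle_t=\langle\tilde g\rangle_t$ on an interval $I$ of positive length. From a time $t_0\in I$ on, replace Eq (1) in both networks by*

$$
F_l(n,t)=F\big(t,u_l(n),\sigma_l\big),
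$$

*where $F$ is any measurable function with values in $[0,1]$. Then $\langle g\rangle_t=\langle\tilde g\rangle_t$ for all $t\ge t_0$.*

Thus the exact response to one oscillation fixes the nonlinear response to every global input, and even the effect of changing the activation function. For heterogeneous cells, it also fixes the unrecorded circuit.

**Corollary.** *Let two networks without external neurons receive the same oscillation, and suppose that within each network the noise levels are pairwise distinct. If $m_i=\tilde m_i$ on an interval of positive length, then the subnetworks formed by $i$ and all neurons with a directed path to $i$ coincide up to relabelling. This includes their weights, thresholds and noise levels.*

### Finitely many snapshots

Let $h=H\sin\omega t$. A *snapshot* consists of a uniformly distributed phase and the states $(n_i,n_j)$ of two local neurons, drawn from the cyclostationary law at that phase. We are given $M$ independent snapshots, so no time-lagged information is available.

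Call a network *$B$-bounded* if

$$
|\theta_l|+\sum_k|J_{lk}|\le B,\qquad B^{-1}\le\sigma_l\le B
$$

for all local neurons, and $B^{-1}\le\bar m_l\le1-B^{-1}$ for all external ones. Let $\bar u_l$ be the mean of $u_l$ when the local neurons have activity $1/2$ and the external ones have activities $\bar m_k$.

**Theorem 3.** *The following statements hold for all $B$-bounded networks, of any size, and all $\delta\in(0,1)$.*

*(a) Strong oscillation. There is $C=C(B,\omega)$ with this property. If $H\ge C$, $M\ge H^5\log(2/\delta)$ and $\bar u_i\neq\bar u_j$, then with probability at least $1-\delta$ the estimator in Eq (12) satisfies*

$$
|\hat J_{ij}-J_{ij}|\le\frac{C}{\sqrt H\,|\bar u_i-\bar u_j|}.
$$

*(b) Fast oscillation. Given $H,\Delta,\varepsilon>0$ and an integer $d$, there are an estimator and a constant $C=C(B,H,d,\Delta,\varepsilon)$ with this property. Suppose that $i$ and $j$ each have at most $d$ presynaptic neurons, and that every possible value of $u_i$ differs from every possible value of $u_j$ by at least $\Delta$. If $\omega\ge C$ and $M\ge C\omega^2\log(2/\delta)$, then with probability at least $1-\delta$ both weights are estimated to within $\varepsilon$.*

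Replacing $\delta$ by $\delta/N^2$ treats all eligible pairs among $N$ recorded cells at once. With the other parameters fixed, $O(\log N)$ snapshots suffice.

### First harmonics

Kühn and Helias computed the constant parts and first harmonics of the activities and covariances. In a fully recorded network, these low harmonics already suffice locally, at every amplitude and frequency.

**Proposition.** *Consider $N$ local neurons with Gaussian noise, $\sigma_l=1$, no external neurons and $h=H\sin\omega t$. For every $H,\omega>0$, the map from $(J,\theta)$ to the constant parts and first harmonics of all $m_i$ and $c_{ij}$ has an injective derivative at almost every $(J,\theta)$.*

For $h=0$ and $N\geq2$ this is impossible, because $N(N+1)/2$ numbers would have to determine $N^2$ parameters. The proof is in the Appendix.

## Methods

### Glauber dynamics as a bilinear system

Let $\partial_lg$ be the value of $g$ at $n_l=1$ minus its value at $n_l=0$. The master equation gives

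$$
\frac{d}{dt}\langle g\rangle_t=\langle L(t)g\rangle_t,\qquad L(t)=\sum_l(F_l-n_l)\,\partial_l, \tag{2}
$$

where $F_l=\bar m_l$ for external neurons. Put $y_l=n_l$ for local neurons and $y_l=n_l-\bar m_l$ for external ones. For any function $\psi(u,\sigma)$, define

$$
D_0=-\sum_ly_l\partial_l,\qquad D_\psi=\sum_{l\text{ local}}\psi\big(u_l(n),\sigma_l\big)\,\partial_l .
$$

Every observable is a unique multilinear polynomial in the $y_l$, and $D_0$ multiplies a monomial of degree $r$ by $-r$. Hence $D_0$ is diagonalizable with real eigenvalues.

For two networks, let $V$ be the direct sum of their spaces of observables, with the operators acting on each summand. Define the linear functional $p(t)(g,\tilde g)=\langle g\rangle_t-\langle\tilde g\rangle_t$.

The pair $(u_l/\sigma_l,\,1/\sigma_l)$ takes finitely many distinct values $(a_k,b_k)$, $k=1,\dots,K$, over all local neurons and states of both networks. Let $D_k$ be $D_\psi$ with $\psi$ the indicator of the $k$th value. Every $D_\psi$ is a linear combination of these operators, and

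$$
\dot p=pL,\qquad L=D_0+\sum_{k=1}^Kf_k(t)D_k,\qquad f_k=\Phi(a_k+b_kh). \tag{3}
$$

### An oscillation separates the terms of the generator

**Lemma.** *Let $D_0,\dots,D_K$ be linear operators on a finite-dimensional complex space $V$, with $D_0$ diagonalizable with real eigenvalues. Let the real pairs $(a_k,b_k)$ be distinct, with $b_k>0$, and let $h$ be an oscillation. Suppose that $p$ solves Eq (3), and that $p(t)g=0$ on an interval for some $g\in V$. Then $p(t)D_kg=0$ on that interval for $k=0,\dots,K$.*

We reduce the lemma to a claim about a Riccati equation, and then prove the claim for each choice of $\Phi$.

#### Reduction to a Riccati equation

Put $z=e^{\mathrm i\omega t}$. Then $h$ is a Laurent polynomial in $z$ with extreme degrees $-q$ and $q$, where $q\ge1$. Below we choose a field $\mathcal K$ of meromorphic functions of $t$ that contains $\mathbb C(z)$ and all $f_k$, and is closed under differentiation. All its elements will have period $2\pi/\omega$.

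On $V\otimes\mathcal K$ define $\nabla v=\dot v+Lv$. Let $\mathcal N$ be the span over $\mathcal K$ of $g,\nabla g,\nabla^2g,\dots$. This is the smallest $\nabla$-invariant subspace containing $g$. Since $\frac{d}{dt}(pv)=p\nabla v$, the functional $p$ annihilates $\mathcal N$ on the interval. It therefore suffices to show that $D_kg\in\mathcal N$. This is clear if $\mathcal N$ is zero or the whole space, so we exclude these cases.

Use coordinates in which $D_0$ is diagonal, and choose a nonzero maximal minor of a basis matrix of $\mathcal N$. This splits the coordinates into two groups and presents $\mathcal N$ as a graph $\{(\xi,Y\xi)\}$. By Cramer's rule, the entries of $Y$ are, up to sign, maximal minors divided by the chosen one.

For an operator $A$ with blocks $A_{rs}$, put

$$
[A]_Y=A_{21}+A_{22}Y-YA_{11}-YA_{12}Y .
$$

The graph of $Y$ is invariant under $A$ exactly when $[A]_Y=0$. Its invariance under $\nabla$ reads

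$$
\dot Y+[D_0]_Y+\sum_{k\ge1}f_k[D_k]_Y=0. \tag{4}
$$

In both cases below, the elements of $\mathcal K$ have formal series expansions. We choose a minor of dominant order, so that $Y$ consists of a term $Y_0$ of order zero plus smaller terms.

**Claim.** *The matrix $Y_0$ is constant, and $[D_k]_{Y_0}=0$ for $k=0,\dots,K$.*

The claim implies the lemma. Let $\mathcal N_0$ be the graph of $Y_0$ over $\mathcal K$. By the claim, it is invariant under every $D_k$ and under $\nabla$. The constant vector $g=(g_1,g_2)$ satisfies $g_2=Yg_1$, and taking terms of order zero gives $g\in\mathcal N_0$. Minimality gives $\mathcal N\subseteq\mathcal N_0$. The dimensions agree, so $\mathcal N=\mathcal N_0$ and $D_kg\in\mathcal N$.

#### Logistic noise

Let $\mathcal F$ be the field of functions of a variable $x$ generated over $\mathbb C$ by the $e^{b_kx}$. We regard its elements as functions of $t$ through $x=h(t)$. The functions $x^re^{\beta x}$ are linearly independent, so $x$ is transcendental over $\mathcal F$. Since $h\in\mathbb C(z)$, so is $z$.

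Take $\mathcal K=\mathcal F(z)$, and expand its elements in Laurent series at $z=0$ with coefficients in $\mathcal F$. Differentiation acts as

$$
\frac d{dt}=\mathrm i\omega z\,\partial_z+\dot h\,\partial_x,\qquad \dot h=\kappa z^{-q}+\text{higher powers},\quad\kappa\ne0 .
$$

Write $Y=\sum_{r\ge0}Y_rz^r$. The orders $z^{-q},\dots,z^{-1}$ of Eq (4) give successively $\partial_xY_0=\dots=\partial_xY_{q-1}=0$. In particular, $Y_0$ is constant. The order $z^0$ gives

$$
\kappa\,\partial_xY_q+[D_0]_{Y_0}+\sum_{k\ge1}f_k[D_k]_{Y_0}=0 .
$$

It remains to show that $\gamma_0+\sum_k\gamma_k\Phi(a_k+b_kx)$, with constant coefficients, has a primitive in $\mathcal F$ only if all coefficients vanish.

Suppose that some $\gamma_k$ with $k\geq1$ is nonzero, and choose such a $k$ with the largest $b_k$. The simple pole at $x=(-a_k+\mathrm i\pi)/b_k$ belongs to no other term of the sum. The derivative of a meromorphic function has no simple pole, so this is impossible. Finally, $\gamma_0=0$ because $x\notin\mathcal F$. This proves the claim for logistic noise.

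#### Gaussian noise

Put $Q_k(x)=-b_k^2x^2/2-a_kb_kx$, and write $e^Q$ for $e^{Q(h(t))}$. Then $\dot f_k=\kappa_k\dot h\,e^{Q_k}$ with $\kappa_k\ne0$. Let $\Gamma$ be the additive group generated by the $Q_k$, ordered by comparing values at large positive $x$. The $Q_k$ are distinct and negative in this order.

*Step 1: series expansions.* The functions $e^Q$, $Q\in\Gamma$, are linearly independent over $\mathbb C(z)$. To see this, choose complex times along which $|z|\to\infty$ while $h$ is real and tends to $+\infty$. Nonzero rational functions of $z$ then grow or decay like powers of $h$. In a linear relation, the term with the largest $Q$ would dominate all the others.

Let $\mathcal E$ be the field generated by $\mathbb C(z)$ and the $e^Q$. It embeds in the field of Hahn series $\sum_Q\rho_Qe^Q$ with $\rho_Q\in\mathbb C(z)$. These are the formal sums in which every nonempty set of occurring exponents has a largest element [17]. Differentiation acts term by term and preserves exponents.

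*Step 2: if $\beta$ is real, the $\gamma_k$ are constants, and $R\in\mathcal E$ satisfies $\dot R+\beta R=\sum_k\gamma_k\dot f_k$, then all $\gamma_k$ vanish.*

The argument follows Liouville's proof that the error function is not elementary [18]. The coefficient $\rho\in\mathbb C(z)$ of $e^{Q_k}$ in $R$ satisfies

$$
\dot\rho+\Big(\beta+\frac{d}{dt}Q_k(h)\Big)\rho=\gamma_k\kappa_k\dot h .
$$

This equation has entire coefficients, so $\rho$ has no poles in $t$ and is a Laurent polynomial in $z$. The bracket has extreme degrees $\pm2q$. If $\rho\ne0$, the left side is nonzero and its extreme degrees differ by at least $4q$. The right side only contains degrees between $-q$ and $q$. Hence $\rho=0$ and $\gamma_k=0$.

*Step 3: for real $\beta$, the equation $\dot R+\beta R=f_k$ has no solution in $\mathcal K:=\mathcal E(f_1,\dots,f_K)$.*

We use Ostrowski's theorem [19, 20] in the following form. Let a field of meromorphic functions contain $\mathbb C$ and be closed under differentiation. If finitely many meromorphic functions have derivatives in this field and are algebraically dependent over it, then a nontrivial linear combination of them, with constant coefficients, lies in the field.

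Together with Step 2 for $\beta=0$, this shows that $f_1,\dots,f_K$ are algebraically independent over $\mathcal E$. The partial derivatives $\partial/\partial f_l$ are thus defined on $\mathcal K$. They commute with $d/dt$, because $\mathcal E$ is closed under $d/dt$ and contains every $\dot f_k$.

Suppose that $R$ is a solution. Then $r_l=\partial R/\partial f_l$ is a periodic solution of $\dot r_l+\beta r_l=\delta_{lk}$. Since $\beta$ is real, this forces $\beta\ne0$ and $r_l=\delta_{lk}/\beta$. So $R_0=R-f_k/\beta$ lies in $\mathcal E$ and satisfies $\dot R_0+\beta R_0=-\dot f_k/\beta$. This contradicts Step 2.

*Step 4: proof of the claim.* Let $\mathcal K_0$ be the field generated by $\mathbb C(z)$ and the functions $f_ke^{-Q_k}$. It is closed under differentiation. These functions are algebraically independent over $\mathcal E$, so the $e^Q$ remain linearly independent over $\mathcal K_0$. We may therefore expand the elements of $\mathcal K$ as Hahn series with coefficients in $\mathcal K_0$. In this expansion, $f_k$ is a single term with exponent $Q_k$. By the choice of the minor, $Y=Y_0+Z$, where $Y_0$ has entries in $\mathcal K_0$ and $Z$ has only negative exponents.

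Since $D_0$ is real and diagonal, the map $Y\mapsto[D_0]_Y$ multiplies each entry by a real number $\beta$, which depends on the entry. The terms of exponent zero in Eq (4) say that each entry of $Y_0$ solves $\dot y+\beta y=0$. A periodic solution is constant. Thus $Y_0$ is constant and $[D_0]_{Y_0}=0$. What remains of Eq (4) is

$$
\dot Z+[D_0]_Z+\sum_{l\ge1}f_l[D_l]_{Y_0}+\sum_{l\ge1}f_l\big([D_l]_{Y_0+Z}-[D_l]_{Y_0}\big)=0. \tag{5}
$$

Suppose that some $[D_k]_{Y_0}$ is nonzero, and choose such a $k$ with the largest $Q_k$. Let $P$ be the largest exponent in $Z$, with $P=-\infty$ if $Z=0$. Every exponent in the last sum of Eq (5) is smaller than $P$.

If $P>Q_k$, each entry $\rho e^P$ of the leading term of $Z$ solves $\dot y+\beta y=0$, and so is constant. As $P\ne0$, linear independence forces $\rho=0$ in every entry. This contradicts the definition of $P$.

If $P\le Q_k$, take the terms of exponent $Q_k$ in an entry where $[D_k]_{Y_0}$ has a value $\gamma\ne0$. They give $\dot R+\beta R=-\gamma f_k$ for some $R\in\mathcal K$. This contradicts Step 3.

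The claim follows, and with it the lemma. ∎

### Response to other inputs: proof of Theorem 2

Call a pair $(g,\tilde g)$ *matched* if $\langle g\rangle_t=\langle\tilde g\rangle_t$ on the given interval. The matched pairs form a subspace $\mathcal M\subseteq V$. By the lemma, $\mathcal M$ is invariant under $D_0$ and under every $D_\psi$.

After time $t_0$ the generator is $D_0+D_{F(t,\cdot,\cdot)}$, which preserves $\mathcal M$. The restriction of $p(t)$ to $\mathcal M$ therefore solves a homogeneous linear differential equation. It is zero at $t_0$, so it remains zero. ∎

### Reading off the weights: proofs of Theorem 1 and the Corollary

Let $\Pi_r$ be the projection onto monomials of degree $r$ in the $y_l$. It is a polynomial in $D_0$, so it preserves $\mathcal M$. Matched constants are equal. Consequently, any number obtained from a matched observable by applying operators $D_\psi$ and $\Pi_r$, and finally $\Pi_0$, is the same in both networks.

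The number $\Pi_0g$ is the mean of $g$ when the local neurons are silent and the external ones are independent with means $\bar m_l$. We write $\nu(\psi)$ for $\int\psi\,d\nu$.

Under the hypothesis of Theorem 1, the observables $n_i$, $n_j$ and $n_in_j$ are matched with their counterparts. Since

$$
\Pi_0D_\psi n_i=\nu_i(\psi)
$$

for every $\psi$, the resting laws of $i$ agree. The same holds for $j$. Next,

$$
D_\psi(n_in_j)=\psi(u_i,\sigma_i)\,n_j+\psi(u_j,\sigma_j)\,n_i .
$$

In the first term we may set $n_j=1$ inside $u_i$, and in the second we may set $n_i=1$ inside $u_j$. Let $\nu^J$ denote the law $\nu$ with its $u$-coordinate shifted by $J$. Then

$$
\Pi_1D_\psi(n_in_j)=\nu_i^{J_{ij}}(\psi)\,n_j+\nu_j^{J_{ji}}(\psi)\,n_i .
$$

Applying $\Pi_0D_\chi$ shows that

$$
\nu_i^{J_{ij}}(\psi)\,\nu_j(\chi)+\nu_j^{J_{ji}}(\psi)\,\nu_i(\chi) \tag{6}
$$

is the same in both networks, for all functions $\psi$ and $\chi$.

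Take $\psi=u$, and use $\nu^J(u)=\nu(u)+J$. Since the resting laws agree, Eq (6) gives the identity of measures

$$
J_{ij}\nu_j+J_{ji}\nu_i=\tilde J_{ij}\nu_j+\tilde J_{ji}\nu_i. \tag{7}
$$

Two distinct probability measures are linearly independent. If $\nu_i\ne\nu_j$, Eq (7) therefore determines both weights.

If $\nu_i=\nu_j$, Eq (7) determines $J_{ij}+J_{ji}$. Eq (6) with $\psi=u^2$ and $\chi=1$ then determines $J_{ij}^2+J_{ji}^2$. These two numbers determine the unordered pair. This proves Theorem 1. ∎

For the Corollary, label the neurons of both networks by their noise levels. If $\psi$ is the indicator of $\sigma=\sigma_l$, then $D_\psi=\partial_l$, read as zero in a network that lacks this label. Applying products of the $\partial_l$ and then $\Pi_0$ shows that matched observables are equal as multilinear polynomials.

Suppose that a matched polynomial is affine and has a nonzero coefficient of $n_l$. Apply $D_\psi$ with $\psi=u\,\mathbf 1\{\sigma=\sigma_l\}$ and divide by that coefficient. This shows that $u_l$ and $\tilde u_l$ are matched, and hence equal. They are again affine, so the argument applies to every neuron presynaptic to $l$. Starting from $n_i$, it reaches every neuron with a directed path to $i$. ∎

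### Strong oscillations: proof of Theorem 3(a)

Constants in this subsection depend only on $B$ and $\omega$. Put $A=H^{1/8}$. The drive crosses zero at $t_-=0$ and $t_+=\pi/\omega$. Let $I_\pm$ be the intervals around these times on which $|h|\le2A$. Their length is $O(A/H)$.

*Comparison with independent neurons.* An update sets a local neuron to 1 when $u_l+h+\sigma_l\xi>0$, where the independent symmetric variable $\xi$ has distribution function $\Phi$. Define a reference system $n^*$ with the same update times and the same external neurons, in which a local neuron is set to 1 exactly when $h>0$. Its neurons are independent. At $t_\pm$ its local neurons have means

$$
m_-=\frac1{1+e^{\pi/\omega}},\qquad m_+=1-m_- .
$$

Write $\mathrm E_\pm$ and $\mathrm{Cov}_\pm$ for expectation and covariance under the law of $n^*(t_\pm)$.

A neuron differs from its reference only if $|h|\le B(1+|\xi|)$ at its last update. The phase of that update has a bounded density, so this has probability $O(1/H)$. Allowing for updates within $I_\pm$, we get

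$$
\Pr\big(n_l(t)\ne n_l^*(t_\pm)\big)=O(A/H)\qquad\text{for all }l\text{ and }t\in I_\pm .
$$

Put $g_\pm=(n_i-m_\pm)(n_j-m_\pm)$. The function $\Phi$ is Lipschitz and the network is $B$-bounded, so Eq (2) gives, on $I_\pm$,

$$
\begin{aligned}
\tfrac d{dt}\langle n_i\rangle_t&=\mathrm E_\pm F_i-m_\pm+O(A/H),\\
\tfrac d{dt}\langle g_\pm\rangle_t&=\mathrm{Cov}_\pm(F_i,n_j)+\mathrm{Cov}_\pm(F_j,n_i)+O(A/H).
\end{aligned} \tag{8}
$$

*Four statistics.* Fix a smooth even function $w$ that equals 1 on $[-1,1]$ and has support in $(-2,2)$. Put $W_0(x)=w(x/A)$ and $W_1(x)=-x\,w(x/A)$. For $r=0,1$, define

$$
Z_r(g)=\frac12\sum_\pm\int_{I_\pm}W_r(h)\,|\dot h|\,\frac{d\langle g_\pm\rangle_t}{dt}\,dt
=-\frac12\sum_\pm\int_{I_\pm}\frac{d}{dt}\big(W_r(h)|\dot h|\big)\,\langle g_\pm\rangle_t\,dt. \tag{9}
$$

Define $Z_0(n_i)$ and $Z_0(n_j)$ in the same way.

Substituting $x=h(t)$ leads to the functions $G_r(u)=\int W_r(x)\,\Phi((u+x)/\sigma)\,dx$. For $|u|\le B$,

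$$
G_r'(u)=\mathrm E\,W_r(\sigma\xi-u)=u^r+O(e^{-A/C}).
$$

By symmetry, $G_0(0)=\frac12\int W_0$. Independence of the reference neurons gives

$$
\begin{aligned}
\mathrm{Cov}_\pm(u_i,n_j)&=m_+m_-J_{ij},\\
\mathrm{Cov}_\pm(u_i^2/2,\,n_j)&=m_+m_-J_{ij}\big(\mathrm E_\pm u_i+J_{ij}(\tfrac12-m_\pm)\big).
\end{aligned} \tag{10}
$$

Insert Eq (8) into Eq (9). All terms proportional to $\frac12-m_\pm$ cancel between the two crossings, and $\frac12\sum_\pm\mathrm E_\pm u_i=\bar u_i$. Since $\int|W_r|=O(A^2)$, we obtain, with errors $O(A^3/H)=O(H^{-5/8})$,

$$
\begin{aligned}
Z_0(n_i)&\simeq\bar u_i, & Z_0(g)&\simeq m_+m_-(J_{ij}+J_{ji}),\\
Z_0(n_j)&\simeq\bar u_j, & Z_1(g)&\simeq m_+m_-(J_{ij}\bar u_i+J_{ji}\bar u_j).
\end{aligned} \tag{11}
$$

*Sampling.* By the last expression in Eq (9), each statistic is the expectation of a known function of one snapshot, bounded by $CH^2$. Let $\hat Z$ denote the corresponding sample mean. By Hoeffding's inequality, with probability at least $1-\delta$ all four sampling errors are at most $CH^2\sqrt{\log(2/\delta)/M}\le CH^{-1/2}$. Define

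$$
\hat J_{ij}=\frac{\hat Z_1(g)-\hat Z_0(n_j)\,\hat Z_0(g)}{m_+m_-\big(\hat Z_0(n_i)-\hat Z_0(n_j)\big)}, \tag{12}
$$

truncated to $[-B,B]$, and set to zero if the denominator vanishes.

By Eq (11), the numerator is $m_+m_-J_{ij}(\bar u_i-\bar u_j)+O(H^{-1/2})$ and the denominator is $m_+m_-(\bar u_i-\bar u_j)+O(H^{-1/2})$. The stated bound follows when $|\bar u_i-\bar u_j|$ exceeds a large multiple of $H^{-1/2}$. Otherwise it follows from the truncation. ∎

### Fast oscillations: proof of Theorem 3(b)

All update probabilities lie in $[\kappa,1-\kappa]$ for some $\kappa=\kappa(B,H)>0$. Realize the updates with independent uniform variables. The last update of a neuron then forces a prescribed state with probability $\kappa$, whatever its input, and independently of the other neurons. Hence every pattern on $d+1$ neurons has probability at least $\kappa^{d+1}$.

For $s=0,1$, define the measures

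$$
\rho_i^s=\Pr\big((u_i,\sigma_i)\in\cdot\,,\ n_j=s\big),\qquad \rho_j^s=\Pr\big((u_j,\sigma_j)\in\cdot\,,\ n_i=s\big).
$$

This quadruple belongs to the set $\mathcal P$ of quadruples of measures on $[-B,B]\times[B^{-1},B]$ with the following properties:

- each measure is positive, nonzero and purely atomic, with total mass at most 1;
- every atom has mass at least $\kappa^{d+1}$;
- the $u$-coordinates of the atoms of the first two measures are at distance at least $\Delta$ from those of the last two.

The set $\mathcal P$ is weakly compact. Let $\mathrm{top}(\rho)$ be the largest $u$-coordinate of an atom of $\rho$. This is continuous on $\mathcal P$. Since all patterns occur,

$$
J_{ij}=\mathrm{top}(\rho_i^1)-\mathrm{top}(\rho_i^0),\qquad J_{ji}=\mathrm{top}(\rho_j^1)-\mathrm{top}(\rho_j^0). \tag{13}
$$

Put $\vartheta=\omega t-\pi/2$. For $g=n_i,\ n_j,\ n_in_j$, let $\mu_g$ be $\rho_i^0+\rho_i^1$, $\rho_j^0+\rho_j^1$ and $\rho_i^1+\rho_j^1$, respectively. Eq (2) reads

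$$
\Big(\frac d{dt}+\deg g\Big)\langle g\rangle_t=\int\Phi\Big(\frac{u+H\cos\vartheta}\sigma\Big)\,d\mu_g. \tag{14}
$$

For a fixed measure $\mu$, let $T_r(\mu)$ be the average over $\vartheta$ of the right side multiplied by $\cos r\vartheta$.

The proof of the lemma showed that the constant 1 and the functions $\Phi((u+x)/\sigma)$, for distinct $(u,\sigma)$, are linearly independent. The numbers $T_r(\mu_g)$, $r\ge1$, therefore determine the three measures $\mu_g$. Because the supports are separated, these determine the quadruple.

By compactness there are $r_0$ and $\eta>0$ with the following property. If two elements of $\mathcal P$ have all their numbers $T_r(\mu_g)$ with $r\le r_0$ within $\eta$ of each other, then their values in Eq (13) are within $\varepsilon$.

Each of the four measures depends on at most $d+1$ neurons, so it changes by $O((d+1)/\omega)$ in total variation during a period. Likewise, $\langle g\rangle_t$ changes by $O(1/\omega)$. Multiply Eq (14) by $\cos r\vartheta$, average over a period, and integrate by parts. This gives

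$$
r\omega\,\mathrm E\big[g\sin r\vartheta\big]=T_r\big(\mu_g|_{t=0}\big)+O\big((d+1)/\omega\big),
$$

where $\mathrm E$ is the expectation over one snapshot.

By Hoeffding's inequality, the sample versions of the left sides are all within $\eta/2$ of $T_r(\mu_g|_{t=0})$ for $r\le r_0$, with probability at least $1-\delta$, once $\omega\ge C$ and $M\ge C\omega^2\log(2/\delta)$. Choose an element of $\mathcal P$ that fits these sample values best in the maximum norm, and apply Eq (13) to it. ∎

## Discussion

Kühn and Helias showed how connectivity shapes the modulation of covariances by an oscillation. We have proved a converse in their model. Together with the mean activities, the exact modulation determines the weights between two recorded local cells, and their directions if the resting laws differ.

The mechanism is related to the modulation of the susceptibility identified in [4]. All local neurons receive the same signal, but each value of the synaptic input turns it into a different waveform $f_k(t)$. The lemma shows that the network dynamics cannot make these waveforms cancel by accident. One global signal is thus as informative as separate control over every term of the generator.

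The results also bear on whether rates and synchrony are separate sources of information about a circuit. Among networks with pairwise distinct noise levels and no external neurons, they are not. By the Corollary, the exact mean activities of two cells fix everything upstream of them, and with it their cyclostationary covariance. When cells can have unrecorded copies, the covariance adds what the rates lack: it singles out the recorded cell as the presynaptic partner.

The scope of these conclusions is limited in two ways. First, they concern a model with additive inputs, a common time constant, no delays and no self-connections. Every unrecorded cell either receives the oscillation or is an independent source. Second, Theorems 1 and 2 assume exact data, and the differences they detect may be extremely small. Theorem 3 gives bounds uniform in network size only for strong or fast drive. The exponent in part (a) is not optimized, and the constant in part (b) is not explicit. We have not proved such a bound for weak oscillations at moderate frequency. That is the regime most relevant to the recordings of [3], and the amount of data it requires remains open.

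## Appendix

### Proof of the Proposition

The transition matrix over one period is positive and depends analytically on $(J,\theta)$. The cyclostationary law therefore depends analytically on these parameters. It suffices to find one point at which the derivative is injective, since its Gram determinant is then a nonzero analytic function.

Take $J=0$. All covariances $c_{ij}$ with $i\neq j$ vanish for every $\theta$. The constant part of $m_i$ depends only on $\theta_i$, with nonzero derivative. It remains to examine the derivative of the covariances with respect to $J$. To first order in $J$, Eq (2) gives

$$
\dot c_{ij}+2c_{ij}=J_{ij}X_{ij}+J_{ji}X_{ji},\qquad X_{ij}=\Phi'(h-\theta_i)\,m_j(1-m_j).
$$

The left side multiplies each harmonic by a nonzero number. We thus need the vectors formed by the constant part and first harmonic of $X_{ij}$ and of $X_{ji}$ to be linearly independent.

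Choose $\theta_j=-\theta_i$. Then $X_{ji}$ is $X_{ij}$ shifted by half a period. The constant parts are equal and positive, and the first harmonics are opposite. So it suffices that the first harmonic of $X_{ij}$ is nonzero.

As $\theta_i\to\infty$, the function $\Phi'(h-\theta_i)$, normalized to unit integral, concentrates at the peak of $h$. Both $m_j$ and $1-m_j$ are periodic and satisfy $\dot y\ge-y$. Their product therefore varies by a factor of at most $e^{4\pi/\omega}$ over a period. Hence the normalized $X_{ij}$ also concentrates at the peak, and its first harmonic is nonzero for large $\theta_i$.

By analyticity, the required independence holds for almost every $(\theta_i,\theta_j)$. For almost every $\theta$, it then holds for all pairs at once. ∎
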